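# Realizing 3–Realizable Graphs by Straightening Four–Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

So and Ye gave a polynomial time algorithm for approximately realizing 3–realizable graphs in $\mathbb R^3$. It extracts an equilibrium stress from the dual of a semidefinite program (SDP), and then runs through Belk's case analysis of stresses on the graphs $V_8$ and $C_5\times C_2$. In this paper, we prove their result without stresses, duality or that case analysis. An elementary lemma on four–cycles settles $V_8$ in one application, and $C_5\times C_2$ in three short steps. No general position assumption is needed: for any feasible edge lengths with rational squares, we obtain error at most $\epsilon$ on each edge in time polynomial in the input size and $\log(1/\epsilon)$. The argument also reproves that $V_8$ and $C_5\times C_2$ are 3–realizable. We include a brief proof of So and Ye's stress theorem for strictly feasible programs, although the algorithm no longer uses it.

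## 1 Introduction

The *Graph Realization* problem asks for points in $\mathbb R^d$, one for each vertex of a graph, such that every edge has a prescribed length. It arises when a molecule or a sensor network must be reconstructed from some of its distances. When the dimension is free, the problem is an SDP. When the dimension is fixed, it is NP–hard [11]. This gap draws attention to the *$d$–realizable* graphs, for which lengths that can be realized in some dimension can always be realized in $\mathbb R^d$.

Belk (formerly Sloughter) and Connelly [5, 6] proved that a graph is 3–realizable iff it has no $K_5$ or $K_{2,2,2}$ minor. Graph theory reduces the hard direction to two cubic graphs, the Wagner graph $V_8$ and the pentagonal prism $C_5\times C_2$. These are the subject of Belk's 24–page paper [5]. There, two non–adjacent vertices are pulled as far apart as possible, which creates an equilibrium stress. The possible patterns of stressed edges are then examined in turn.

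So and Ye [13] made this into an algorithm by showing that the stress can be read off from the dual of an SDP. Their paper relies on [5] for the passage to $\mathbb R^3$. It describes that step for exact optimal solutions, and for lengths that admit a realization in general position. Later, Laurent and Varvitsiotis [8] obtained the characterization from a stronger theorem on positive semidefinite matrix completion. Their proof also goes through the possible supports of a stress, with $C_5\times C_2$ as its most technical part. We know of no earlier proof that avoids such an analysis.

**1.1 Our Contribution** We give a simpler proof of the main result of [13], that 3–realizable graphs with feasible lengths can be approximately realized in $\mathbb R^3$ in polynomial time (Theorem 5.1). The idea is to stretch the diagonal of a four–cycle while moving only three vertices. If the stretching is obstructed, then the three vertices have fallen into a prescribed three–dimensional subspace. If it is not, then two edges of the cycle have become collinear. For $V_8$, either outcome finishes the proof. For $C_5\times C_2$, we pass the straight angle around the prism until a second one appears in a suitable place. This must happen, because two sums of edge lengths are equal.

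As a result, an SDP is needed only once, to find a realization in some dimension. From [6] we use only the easy direction of the characterization and a combinatorial decomposition. We use no result of [5] or [13].

Several ingredients are familiar. Stretching a non–edge and folding vertices of degree three both appear in [5]. Squared lengths of non–edges serve as convex parameters in the work of Sitharam and Gao [12]. Moving a Gram matrix along a line until its rank drops is the standard step behind the rank bounds of Barvinok [3] and Pataki [10]. What is new is Lemma 5.1 and its use in Sections 5.2 and 5.3.

**1.2 Outline of the Paper** Section 2 contains the definitions and the folding step. Section 3 sets up the SDP. Section 4 proves the stress theorem of [13] and computes an approximately feasible point. Section 5 proves the main theorem. Its geometric core, Sections 5.1–5.3, depends only on Section 2. We conclude in Section 6.

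## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with lengths $d_{ij}\ge 0$ on its edges. A *realization* is a family $\mathbf p=(p_i)_{i\in V}$ of points in a Euclidean space with $\|p_i-p_j\|=d_{ij}$ for all $ij\in E$. The lengths are *feasible* if a realization exists.

**Definition 2.1.** *A graph is 3–realizable if all feasible lengths on it have a realization in $\mathbb R^3$.*

A *3–flat* is a three–dimensional affine subspace, and $[a,b]$ is the segment from $a$ to $b$. An *elementary operation* is an arithmetic operation, a comparison, or the extraction of a real root of a polynomial of degree at most four.

Recall that a distance–preserving map between subsets of two 3–flats extends to an isometry of the flats. Since any four points lie in a 3–flat, we obtain part (a) of the following standard lemma. Part (b) follows by applying (a) to each vertex outside $A$.

**Lemma 2.1.**

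(a) *Let $a,a_1,a_2,a_3$ be points, and let $(b_1,b_2,b_3)$ be a triple in a 3–flat $A$ that is congruent to $(a_1,a_2,a_3)$. Then some $b\in A$ satisfies $\|b-b_i\|=\|a-a_i\|$ for $i=1,2,3$.*

(b) (Folding) *Suppose that in a realization of a cubic graph, the vertices outside a 3–flat $A$ are pairwise non–adjacent. Then the same lengths can be realized in $A$.*

The next definition is needed only for Theorem 4.1.

**Definition 2.2.** *A tensegrity is a graph with positions $p_i$ for its vertices, in which each edge is a bar, a cable or a strut, and some vertices are pinned. Numbers $\omega_{ij}=\omega_{ji}$ on the edges form an equilibrium stress if $\sum_j\omega_{ij}(p_i-p_j)=0$ at each unpinned vertex $i$. The stress is proper if it is non–negative on cables and non–positive on struts.*

## 3 The Semidefinite Program

We restate the program of [13] in compact notation. Let $1,\dots,n$ be the unpinned vertices, and let the pinned ones be at $a_1,\dots,a_m\in\mathbb R^d$. Let $E$ be the set of bars, which have given lengths, and let $F$ be the set of cables and struts. Every edge has an unpinned end. Fix $\omega_f=1$ on cables and $\omega_f=-1$ on struts.

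Define $b_f\in\mathbb R^{d+n}$ to be $(0;e_i-e_j)$ if $f$ joins the unpinned vertices $i$ and $j$, and $(a_k;-e_j)$ if $f$ joins $a_k$ to $j$. The program is

$$
\sup\Big\{-\sum_{f\in F}\omega_f\,b_f^TZb_f\;:\;Z_{1:d,1:d}=I_d,\ \ b_f^TZb_f=d_f^2\ \ (f\in E),\ \ Z\succeq0\Big\}. \tag{3.1}
$$

A feasible $Z$ factors as

$$
Z=P^TP,\qquad P=\begin{bmatrix}I_d&X\\0&X'\end{bmatrix}. \tag{3.2}
$$

Place the pinned vertices at $(a_k;0)$, and let $p_i$ be column $d+i$ of $P$. Then $Pb_f$ is the difference between the ends of $f$, so the bars have the correct lengths. The dual, whose variables are a symmetric matrix $W$ and multipliers $(\omega_f)_{f\in E}$, is

$$
\inf\Big\{\operatorname{tr}W+\sum_{f\in E}\omega_fd_f^2\;:\;U:=\begin{bmatrix}W&0\\0&0\end{bmatrix}+\sum_{f\in E\cup F}\omega_fb_fb_f^T\succeq0\Big\}. \tag{3.3}
$$

## 4 Analysis of the Program

**4.1 Dual Multipliers as Stresses** We use the following form of SDP duality (see [14]).

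**Fact 4.1.** *If an SDP has a positive definite feasible point and a finite optimal value, then its dual attains that value.*

**Theorem 4.1** (So and Ye [13]). *Suppose that $F\neq\emptyset$, that (3.1) has a positive definite feasible point, and that every unpinned vertex is joined to a pinned one by a path of bars. Then (3.1) and (3.3) have optimal solutions. For any such pair, $(\omega_f)_{f\in E\cup F}$ is a non–zero proper equilibrium stress for the realization (3.2).*

The connectivity hypothesis of [13] implies the one above. The proof is the usual complementary slackness argument (compare [8, Theorem 9]), and we claim no novelty for it. Working with $P$ instead of $Z$ avoids the block computations of [13], and compactness replaces strict feasibility of the dual.

*Proof.* The paths of bars bound the points $p_i$. Hence the feasible set of (3.1) is compact, and an optimal $Z$ exists. By Fact 4.1, the dual optimum is attained with zero gap. For any optimal pair, this gap equals $\operatorname{tr}(UZ)=\|PU^{1/2}\|_{\mathrm{Frob}}^2$, so $PU=0$. Column $d+i$ of this identity reads

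$$
0=\sum_{f\in E\cup F}\omega_f\,(b_f)_{d+i}\,Pb_f=\sum_j\omega_{ij}(p_i-p_j),
$$

where $j$ runs over all neighbors of $i$, pinned or not. The stress is proper and non–zero because of its values on $F$. ∎

**4.2 Computational Aspects** Our algorithm needs only an approximately feasible Gram matrix. We rely on two standard tools.

**Fact 4.2.**

(a) (Ellipsoid method [7, Chapter 3]) *Let a closed convex set $K\subset\mathbb R^N$ have an exact separation oracle, contain a ball of radius $\rho<1$, and lie within distance $R>1$ of the origin. Then a rational point of $K$ can be found in oracle time polynomial in $N$ and $\log(R/\rho)$.*

(b) (Algebraic numbers of bounded degree; see [4]) *A fixed number of elementary operations on rational inputs can be carried out exactly in polynomial time. The results can be approximated within $2^{-b}$ in time polynomial in $b$ and the input size.*

**Proposition 4.1.** *Let $G$ have $n$ vertices and feasible lengths with rational squares, and let $0<\epsilon<1$. Put $R=n+n^2\sum_{ij\in E} d_{ij}^2$. In time polynomial in the input size and $\log(1/\epsilon)$, we can find a rational Gram matrix $Y$, with $\operatorname{tr}Y\le R$, of a configuration whose edge lengths are within $\epsilon/2$ of the $d_{ij}$.*

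*Proof.* We may take $\epsilon$ to be a power of two. Put $\eta=\epsilon^2/4$ and

$$
K=\{Y\succeq0:\ \operatorname{tr}Y\le R,\ \ |Y_{ii}+Y_{jj}-2Y_{ij}-d_{ij}^2|\le\eta\ \ (ij\in E)\}.
$$

Let $Y_0$ be the Gram matrix of a realization in which each component has a vertex at the origin. Then $\operatorname{tr}Y_0\le R-n$. Thus $K$ contains $Y_0+\Delta$ whenever $0\preceq\Delta\preceq(\eta/2)I$, and so it contains a ball of radius $\eta/4$. Gaussian elimination provides separation for the constraint $Y\succeq0$, so Fact 4.2(a) gives a rational $Y\in K$. The bound on the lengths follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ∎

## 5 An Algorithm for 3–Realizable Graphs

We now come to the main theorem.

**Theorem 5.1.** *Let $G$ be a 3–realizable graph on $n$ vertices, with feasible lengths $d_{ij}\ge0$.*

(a) *From any realization in $\mathbb R^D$, an exact realization in $\mathbb R^3$ can be computed with a number of elementary operations polynomial in $n$ and $D$.*

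(b) *Suppose that the $d_{ij}^2$ are rational, and let $0<\epsilon<1$. From these data alone, one can compute points $q_i\in\mathbb Q^3$ such that $\big|\,\|q_i-q_j\|-d_{ij}\big|\le\epsilon$ for every edge $ij$. The number of bit operations is polynomial in the input size and $\log(1/\epsilon)$.*

Part (a) corresponds to the setting of [13, Section 5], where exact SDP solutions are taken as given. Part (b) accounts for all numerical error. We first treat $V_8$ and $C_5\times C_2$, and then reduce the general case to them. Throughout Sections 5.1–5.3, realizations lie in $\mathbb R^D$ with $D\ge4$.

### 5.1 Straightening a Four–Cycle

**Lemma 5.1.** *Let $x,u,y,v$ be an induced four–cycle, in this order, in a cubic graph. Let $x',u',v'$ be the neighbors of $x,u,v$ outside the cycle. Let $\mathbf p$ be a realization, and let $A$ be a 3–flat containing $p_y,p_{x'},p_{u'},p_{v'}$. By moving only $x$, $u$ and $v$, we can obtain a realization in which one of the following holds:*

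(a) *$p_x,p_u,p_v\in A$;*

(b) *$\|p_x-p_y\|=\ell$, where $\ell:=\min\{d_{xu}+d_{uy},\ d_{xv}+d_{vy}\}$.*

*In case (b), each of $u,v$ that attains the minimum lies on $[p_x,p_y]$.*

*Proof.* The last sentence is the equality case of the triangle inequality. Let $T=\{y,x',u',v'\}$. If the points of $T$ lie in a plane of $A$, rotate $p_x$ about that plane into $A$. Its distances to $T$ do not change, so Lemma 2.1(a) places $u$ and $v$ in $A$, and (a) holds. We may therefore assume that the points of $T$ form an affine basis of $A$.

Let $w\in\{u,v\}$, and consider the sphere of radius $d_{xw}$ about $p_w$. It contains $p_x$, whose distance from $p_y$ is at most $\ell$. It also contains a point at distance $d_{xw}+d_{wy}\ge\ell$ from $p_y$. Being connected, it contains a point $z_w$ at distance exactly $\ell$ from $p_y$. For $0\le t\le1$, define

$$
\begin{aligned}
r_{x'}(t)&=d_{xx'}^2,\\
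r_y(t)&=(1-t)\|p_x-p_y\|^2+t\ell^2,\\
r_{w'}(t)&=(1-t)\|p_x-p_{w'}\|^2+t\|z_w-p_{w'}\|^2\qquad(w=u,v).
\end{aligned}
$$

*Claim.* Suppose that $\|q-p_a\|^2=r_a(t)$ for all $a\in T$. Then we obtain a realization by moving $x$ to $q$ and repositioning $u$ and $v$. If $q\in A$, then $u$ and $v$ can be placed in $A$.

Indeed, the edge $xx'$ has the correct length. For each $w\in\{u,v\}$, consider the four points of $\mathbb R^{2D}$ given by

$$
x\mapsto(\sqrt{1-t}\,p_x,\ \sqrt t\,z_w),\qquad a\mapsto(\sqrt{1-t}\,p_a,\ \sqrt t\,p_a)\quad(a=y,w,w').
$$

Here the three edges at $w$ have the correct lengths, and the triple $(x,y,w')$ is congruent to $(q,p_y,p_{w'})$. Lemma 2.1(a) therefore places $w$ in any 3–flat containing $q,p_y,p_{w'}$. This proves the claim.

It remains to find $q$. Take $p_y$ as the origin. Define $\xi(t)\in A$ and $h(t)\in\mathbb R$ by

$$
2\,\xi(t)^Tp_a=r_y(t)+\|p_a\|^2-r_a(t)\quad(a=x',u',v'),\qquad h(t)=r_y(t)-\|\xi(t)\|^2 .
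$$

Then

$$
\|\xi(t)-p_a\|^2+h(t)=r_a(t)\qquad\text{for all }a\in T .
$$

The function $\xi$ is affine, so $h$ is a polynomial of degree at most two. Moreover, $\xi(0)$ is the orthogonal projection of $p_x$ onto $A$, so $h(0)\ge0$.

If $h(t)=0$ for some $t\in[0,1]$, then $q=\xi(t)$ gives (a). Otherwise $h(1)>0$. In that case $q=\xi(1)+\sqrt{h(1)}\,\nu$, where $\nu$ is a unit vector orthogonal to $A$, gives (b). ∎

### 5.2 Realizing $V_8$

The graph $V_8$ is an eight–cycle together with its four long diagonals. Label the cycle $0,3,6,1,4,7,2,5$. Then the neighbors of $k$ are $k+3,k+4,k+5$ modulo 8, so any three consecutive labels are pairwise non–adjacent.

**Proposition 5.1.** *$V_8$ is 3–realizable.*

*Proof.* Apply Lemma 5.1 to $(x,u,y,v)=(2,6,3,7)$, for which $(x',u',v')=(5,1,4)$, and to a 3–flat $A$ containing $p_1,p_3,p_4,p_5$. There are three possibilities.

- Outcome (a) occurs. Then only $0$ can lie outside $A$.
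- We get $p_6\in[p_2,p_3]$. Then only $7,0,1$ can lie outside a 3–flat through $p_2,p_3,p_4,p_5$.
- We get $p_7\in[p_2,p_3]$. Then only $4,5,6$ can lie outside a 3–flat through $p_0,p_1,p_2,p_3$.

In each case, we finish by folding. ∎

### 5.3 Realizing $C_5\times C_2$

Label the two pentagons $0,4,8,2,6$ and $5,9,3,7,1$, with $k$ matched to $k+5$. Then the neighbors of $k$ are

$$
k+4,\quad k+5,\quad k+6\pmod{10},
$$

and all maps $k\mapsto c\pm k$ are automorphisms. The vertices $k$ and $k+1$ are opposite corners of the four–cycle $k,\,k+5,\,k+1,\,k+6$. The two paths between them on this cycle have lengths

$$
\alpha_k=d_{k,k+5}+d_{k+5,k+1},\qquad \beta_k=d_{k,k+6}+d_{k+6,k+1}.
$$

We have

$$
\sum_{k}\alpha_k=\sum_k\beta_k, \tag{5.1}
$$

since each side counts every pentagon edge once and every matching edge twice.

**Proposition 5.2.** *$C_5\times C_2$ is 3–realizable.*

*Proof.* We use the following three instances of Lemma 5.1.

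| Move | $x$ | $y$ | $u,v$ | $x',u',v'$ |
|---|---|---|---|---|
| I | 2 | 3 | 7, 8 | 6, 1, 4 |
| II | 5 | 4 | 9, 0 | 1, 3, 6 |
| III | 6 | 5 | 0, 1 | 2, 4, 7 |

*Step 1: one straight angle.* Let $A$ be a 3–flat containing $p_1,p_3,p_4,p_6$. Apply Move I and, if its outcome is (a), apply Move II. If both outcomes are (a), then all ten points lie in $A$ and we are done.

Otherwise, $p_{k+5}$ or $p_{k+6}$ lies on $[p_k,p_{k+1}]$ for some $k$. Shift the labels so that $k=2$. The reflection $j\mapsto5-j$ exchanges $2$ with $3$ and $7$ with $8$, so we may assume that

$$
p_7\in[p_2,p_3]. \tag{5.2}
$$

*Step 2: a second straight angle.* Let $A$ now be a 3–flat containing $p_2,p_3,p_4,p_5$. By (5.2) it contains $p_7$, so we can apply Move III, which preserves (5.2). In outcome (a), only the non–adjacent vertices $8,9$ can lie outside $A$, and we finish by folding. In outcome (b), if $\beta_5\le\alpha_5$, then

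$$
p_1\in[p_5,p_6], \tag{5.3}
$$

and we go to Step 3.

The remaining case is outcome (b) with $\alpha_5<\beta_5$. Then $p_0\in[p_5,p_6]$. This is (5.2) with every index increased by 3, so we repeat Step 2 with all indices shifted by 3. Since 3 generates $\mathbb Z_{10}$, ten successive occurrences of this case would give $\alpha_k<\beta_k$ for every $k$, contrary to (5.1). Thus, within ten rounds, either we finish or both (5.2) and (5.3) hold after a shift of the labels.

*Step 3: two straight angles suffice.* Take $p_4$ as the origin, and write

$$
p_7=\lambda p_2+(1-\lambda)p_3,\qquad p_1=\mu p_5+(1-\mu)p_6. \tag{5.4}
$$

Let $M$ be the Gram matrix of $p_2,p_3,p_5,p_6$, indexed by these labels. Choose $(s,s')\ne(0,0)$ such that

$$
\lambda\mu\,s+(1-\lambda)(1-\mu)\,s'=0. \tag{5.5}
$$

Let $N$ have entries $N_{25}=N_{52}=s$ and $N_{36}=N_{63}=s'$, and zeros elsewhere. Since $N$ is symmetric, non–zero and of trace zero, it has a negative eigenvalue. Hence there is a least $t\ge0$ with $\det(M+tN)=0$, and for this $t$ the matrix $M+tN$ is positive semidefinite of rank at most three. It is therefore the Gram matrix of points $q_2,q_3,q_5,q_6\in\mathbb R^3$. Put $q_4=0$, and define $q_7$ and $q_1$ by the combinations in (5.4).

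Among the vertices $2,\dots,6$, only the pairs $\{2,5\}$ and $\{3,6\}$ can have changed their distance. So the edges $26$, $27$, $37$, $15$ and $16$ keep their lengths. So does $17$, because $\|q_7\|=\|p_7\|$, $\|q_1\|=\|p_1\|$, and $q_7^Tq_1=p_7^Tp_1$ by (5.5).

The other nine edges join $8$, $9$ and $0$ to the triples $\{2,3,4\}$, $\{3,4,5\}$ and $\{4,5,6\}$, respectively. The distances within each triple are unchanged, so Lemma 2.1(a) places $8,9,0$ in $\mathbb R^3$. ∎

Both propositions are constructive. Given all squared distances of a realization, we compute coordinates in $\mathbb R^9$ and apply Lemma 5.1 at most twelve times. The lemma and the folding steps need only linear algebra and square roots, and Step 3 needs one root of a polynomial of degree at most four. The total is $O(1)$ elementary operations.

### 5.4 Decomposing a 3–Realizable Graph

A *tree decomposition* of $G$ is a tree whose nodes are sets of vertices, called bags, such that each edge lies in a bag and the bags containing any given vertex form a non–empty subtree. A graph has *treewidth at most three* if it has such a decomposition with bags of size at most four. We use the following known results, none of which depends on the 3–realizability of $V_8$ or $C_5\times C_2$.

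**Fact 5.1.**

(a) ([6]) *A 3–realizable graph has no $K_5$ or $K_{2,2,2}$ minor.*

(b) ([2, 6]; see also [8, Section 2.2]) *Every graph without these minors is a subgraph of a graph built from copies of $V_8$, copies of $C_5\times C_2$ and graphs of treewidth at most three, by gluing along cliques of size at most two. In particular, if it is 3–connected, then it is $V_8$, is $C_5\times C_2$, or has treewidth at most three.*

(c) ([1, 9]) *For a graph of treewidth at most three on $n$ vertices, a tree decomposition with $O(n)$ bags of size at most four can be found in polynomial time.*

**Proposition 5.3.** *Let $G$ have $n$ vertices and no $K_5$ or $K_{2,2,2}$ minor. In polynomial time, we can find a tree decomposition of $G$ with $O(n)$ bags, and a graph on each bag (a piece), such that:*

- *each piece is $V_8$, $C_5\times C_2$, or a complete graph on at most four vertices;*
- *each edge of $G$ is an edge of some piece;*
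- *the common vertices of two adjacent pieces form a clique in both.*

*Proof.* If $n\le4$, use one complete piece. If $G$ is 3–connected, then by Fact 5.1(b) either it is a piece itself, or we apply Fact 5.1(c) and make each bag complete.

Otherwise, find by enumeration a smallest separating set $S$, which has at most two vertices. Split $G$ along $S$ into two smaller graphs, and make $S$ a clique in each. Both are minors of $G$, since by minimality every component of $G-S$ is adjacent to every vertex of $S$. Decompose them recursively. Then join the two trees at pieces that contain $S$ as a clique.

The orders of the two graphs are less than $n$ and sum to at most $n+2$. By induction, there are at most $\max\{n-3,0\}$ splits in all. ∎

### 5.5 Putting the Pieces Together

*Proof of Theorem 5.1.* (a) By Fact 5.1(a), we can apply Proposition 5.3. Give each edge of each piece the length that it has in the given realization. Realize every piece separately in $\mathbb R^3$, with one vertex at the origin. This is immediate for a piece with at most four vertices, and Propositions 5.1 and 5.2 handle the others.

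Root the tree. The vertices that a piece $H$ shares with its parent form a clique in both, so their two placements are congruent. Choose an isometry $g_H$ of $\mathbb R^3$ that carries their placement in $H$ to their placement in the parent. Now move each piece by the composition of these isometries along its path to the root. Adjacent pieces then agree on their common vertices, so each vertex of $G$ receives a single position. Every edge of $G$ lies in a piece, and hence has the correct length.

(b) Compute $Y$ by Proposition 4.1, and apply (a) to the configuration with Gram matrix $Y$, reading the squared distances in each piece directly from $Y$. The placement of a piece, and each isometry $g_H$, is obtained from $O(1)$ entries of $Y$ by $O(1)$ elementary operations. By Fact 4.2(b), these can all be computed exactly in polynomial time.

Only the final compositions are evaluated numerically. Each has $O(n)$ factors, whose linear parts are orthogonal. The translation parts, and the points to which the compositions are applied, have norm $O(\sqrt R)$. Hence $O(\log(nR/\epsilon))$ bits of precision give every final position within $\epsilon/4$. The error on each edge is at most $\epsilon/2+2(\epsilon/4)=\epsilon$. ∎

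The hypothesis of 3–realizability was used only to exclude the two minors. We have therefore also reproved the hard direction of the theorem of Belk and Connelly.

**Corollary 5.1** ([5, 6]). *Every graph with no $K_5$ or $K_{2,2,2}$ minor is 3–realizable.*

## 6 Conclusion

We have shown that any realization of a 3–realizable graph can be brought into $\mathbb R^3$ by explicit local moves. Together with one feasibility SDP, this gives the approximation algorithm sought in [13] for all feasible lengths with rational squares, degenerate ones included. The identity (5.1) concerns Euclidean lengths, and we have not addressed the stronger matrix completion theorem of [8]. It would be interesting to know whether a spherical version of Lemma 5.1 simplifies that proof as well.

## References

[1] S. Arnborg, A. Proskurowski. Characterization and Recognition of Partial 3–Trees. *SIAM J. Alg. Disc. Meth.* 7(2):305–314, 1986.

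[2] S. Arnborg, A. Proskurowski, D. G. Corneil. Forbidden Minors Characterization of Partial 3–Trees. *Disc. Math.* 80:1–19, 1990.

[3] A. I. Barvinok. Problems of Distance Geometry and Convex Properties of Quadratic Maps. *Disc. Comput. Geom.* 13:189–202, 1995.

[4] S. Basu, R. Pollack, M.–F. Roy. Algorithms in Real Algebraic Geometry (2nd Edition). *Springer*, 2006.

[5] M. Belk. Realizability of Graphs in Three Dimensions. *Disc. Comput. Geom.* 37:139–162, 2007.

[6] M. Belk, R. Connelly. Realizability of Graphs. *Disc. Comput. Geom.* 37:125–137, 2007.

[7] M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. *Springer*, 1988.

[8] M. Laurent, A. Varvitsiotis. A New Graph Parameter Related to Bounded Rank Positive Semidefinite Matrix Completions. *Math. Program.* 145:291–325, 2014. Numbering as in arXiv:1204.0734.

[9] J. Matoušek, R. Thomas. Algorithms Finding Tree–Decompositions of Graphs. *J. Algorithms* 12(1):1–22, 1991.

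[10] G. Pataki. On the Rank of Extreme Matrices in Semidefinite Programs and the Multiplicity of Optimal Eigenvalues. *Math. Oper. Res.* 23(2):339–358, 1998.

[11] J. B. Saxe. Embeddability of Weighted Graphs in $k$–Space is Strongly NP–Hard. *Proc. 17th Allerton Conf. Commun. Control Comput.*, 480–489, 1979.

[12] M. Sitharam, H. Gao. Characterizing Graphs with Convex and Connected Cayley Configuration Spaces. *Disc. Comput. Geom.* 43:594–625, 2010.

[13] A. M.–C. So, Y. Ye. A Semidefinite Programming Approach to Tensegrity Theory and Realizability of Graphs. *Proc. 17th SODA*, 766–775, 2006.

[14] L. Vandenberghe, S. Boyd. Semidefinite Programming. *SIAM Review* 38(1):49–95, 1996.
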